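\documentclass{article}

\usepackage[letterpaper,margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{mathtools}
\usepackage{hyperref}

\newtheorem{introthm}{Theorem}
\newtheorem{introcor}[introthm]{Corollary}
\newtheorem{introprop}[introthm]{Proposition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand\R{\mathbb{R}}
\newcommand\C{\mathbb{C}}
\newcommand\E{\mathbb{E}}
\newcommand\PP{\mathbb{P}}
\newcommand\Mn{\mathbb{M}_n}
\newcommand\Msa{(\mathbb{M}_n)_{\sa}^m}
\newcommand\cM{\mathcal{M}}
\newcommand\cA{\mathcal{A}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sa}{sa}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiter{\ip}{\langle}{\rangle}

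\title{A high-probability operator-norm coupling for Lipschitz perturbations of uniformly convex polynomial multi-matrix models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Let $W$ be a self-adjoint noncommutative polynomial such that $V=\tr_n W$ is uniformly convex on $\Msa$, with a constant independent of $n$. Let $f$ be $L$-Lipschitz for the normalized trace norm. We couple random matrix tuples $X$ and $Y$, with densities proportional to $e^{-n^2(V+f)}$ and $e^{-n^2V}$, so that
\[
\norm{X-Y}_\infty\leq CL
\]
in operator norm with probability at least $1-Ce^{-cn}$, where $C$ and $c$ depend only on $W$. Diez and Jekel (2026) obtained such a coupling for the Gaussian potential, almost surely and with $C=1$. We also extend their almost sure bound to a class of quartic potentials. For general unitarily invariant, uniformly convex $V$, we prove a dimension-free tail bound for $\norm{X-\E Y}_\infty$, and we show that no coupling bound linear in $L$ holds uniformly over this class. The main step uses free ultracontractivity to turn the $L^2$ contraction of the Langevin dynamics into a contraction in operator norm.
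\end{abstract}

\section{Introduction}

This paper studies how far a multi-matrix model moves in operator norm when a Lipschitz interaction is added to its potential. For a function $V$ on the space $\Msa$ of self-adjoint matrix tuples, write
\[
d\mu_V(x)=\frac{1}{C_V}\exp(-n^2V(x))\,dx
\]
for the associated probability measure. With $\tr_n$ the normalized trace and $\norm{\cdot}$ the operator norm, we use the three norms
\[
\norm{x}_1=\sum_{j=1}^m\tr_n|x_j|,\qquad \norm{x}_2=\Big(\sum_{j=1}^m\tr_n(x_j^2)\Big)^{1/2},\qquad \norm{x}_\infty=\max_j\norm{x_j}.
\]
For $\kappa>0$, we call $V$ \emph{$\kappa$-convex} if $V-\frac{\kappa}{2}\norm{\cdot}_2^2$ is convex. The choice $V=\frac12\norm{\cdot}_2^2$ gives a tuple of independent GUE matrices.

Suppose that $f$ is $L$-Lipschitz for $\norm{\cdot}_1$. If $V$ is any $\kappa$-convex function, a theorem of Khudiakova, Maas, and Pedrotti \cite{KMP} couples $X\sim\mu_{V+f}$ and $Y\sim\mu_V$ so that $\norm{X-Y}_2\leq\sqrt m\,L/\kappa$. In operator norm this gives only a bound of order $\sqrt n\,L$, which says little about extreme eigenvalues. Diez and Jekel \cite[Theorem 1]{DJ} proved the dimension-free bound $\norm{X-Y}_\infty\leq L$ when $\mu_V$ is the GUE measure. Both of their proofs use the fact that the base measure is Gaussian.

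For other base measures, the difficulty is that convexity is a Hilbert space notion. It makes the Langevin dynamics contract in $\norm{\cdot}_2$, but the same dynamics can expand operator-norm distances (Remark \ref{rem: sextic}). Earlier work on the long-time behavior of these dynamics in operator norm therefore uses stronger hypotheses. Guionnet and Shlyakhtenko \cite{GS} assume convexity in the form of an operator inequality, and Dabrowski, Guionnet, and Shlyakhtenko \cite{DGS} assume $h$-convexity, which is expressed through Haagerup tensor norms. The transport maps of Jekel, Li, and Shlyakhtenko \cite{JLS} and of Jekel, Nikitopoulos, and Parraud \cite{JNP} require the Hessian of $V$ to be close to the identity. Our main result needs only uniform convexity of the trace of a polynomial, the setting of Guionnet and Maurel-Segala \cite{GMS2006}.

\begin{introthm}\label{thm: main}
Let $W$ be a self-adjoint noncommutative polynomial in $m$ variables, and suppose that for some $\kappa>0$ the function $V=\tr_nW$ is $\kappa$-convex on $\Msa$ for every $n$. There are constants $C,c>0$, depending only on $W$, such that the following statements hold for all $n\geq1$, all $L\geq0$, and all $f:\Msa\to\R$ with $|f(x)-f(y)|\leq L\norm{x-y}_1$.
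\begin{enumerate}[(1)]
\item There are random variables $X\sim\mu_{V+f}$ and $Y\sim\mu_V$ such that
\[
\PP\big(\norm{X-Y}_\infty>CL\big)\leq Ce^{-cn},\qquad \E\norm{X-Y}_\infty\leq CL,
\]
and $\norm{X-Y}_2\leq\sqrt m\,L/\kappa$ almost surely.
\item Suppose that
\[
W=\frac12\sum_{i,j=1}^mA_{ij}x_ix_j+\sum_{j=1}^m\beta_jx_j^4,
\]
where $\beta_j\geq0$ and $A$ is real symmetric with $A_{jj}-\sum_{i\neq j}|A_{ij}|\geq\kappa$ for each $j$. Then there is a coupling with $\norm{X-Y}_\infty\leq L/\kappa$ almost surely.
\end{enumerate}
\end{introthm}

The theorem of Diez and Jekel is the case $A=I$, $\beta=0$ of part (2). That part has a short proof, and most of the paper concerns part (1). There the degree and the coefficients of $W$ are unrestricted, and $f$ need not be smooth, convex, or unitarily invariant. We do not know whether the exceptional event in part (1) can be removed for every $W$.

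By Weyl's inequality, part (1) matches all the ordered eigenvalues of $X_j$ with those of $Y_j$ up to an error $CL$, with high probability. It also transfers tail bounds from $\mu_V$ to $\mu_{V+f}$.

\begin{introcor}\label{cor: tail}
In the setting of Theorem \ref{thm: main}, let $X\sim\mu_{V+f}$ and $Y\sim\mu_V$. For every $r\geq0$,
\[
\PP(\norm{X}_\infty\geq r+CL)\leq\PP(\norm{Y}_\infty\geq r)+Ce^{-cn}.
\]
Moreover, for every $\delta>0$ there are $C_\delta,c_\delta>0$, depending only on $W$ and $\delta$, such that
\[
\PP\big(\norm{X-\E Y}_\infty\geq 2\kappa^{-1/2}+CL+\delta\big)\leq C_\delta e^{-c_\delta n}.
\]
\end{introcor}

The proof of Theorem \ref{thm: main} requires an a priori bound on $\norm{X}_\infty$. Such bounds are known for uniformly convex potentials \cite{GMS2006}, for trapping potentials \cite[Theorem 2.2]{GMS2022}, and for Lipschitz perturbations of the quadratic potential \cite{DJ}. We prove one for the sum of a convex and a Lipschitz potential, with no regularity assumption on the convex part. Call $V$ \emph{unitarily invariant} if $V(ux_1u^*,\dots,ux_mu^*)=V(x)$ for every unitary $u$.

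\begin{introthm}\label{thm: tail}
Let $V:\Msa\to\R\cup\{+\infty\}$ be lower semicontinuous, $\kappa$-convex, unitarily invariant, and finite on a nonempty open set. Let $f$ be $L$-Lipschitz for $\norm{\cdot}_1$. If $X\sim\mu_{V+f}$ and $Y\sim\mu_V$, then for all $\delta>0$,
\[
\PP\left(\norm{X-\E Y}_\infty>\frac{5\sqrt m\,L}{\kappa}+\frac{12+5\delta}{\sqrt\kappa}\right)\leq 3m\,e^{-n\delta^2/2}.
\]
\end{introthm}

One might hope for a coupling in the same generality, with a constant depending only on $\kappa$ and $m$ as in \cite{KMP}. This fails, even if an exceptional event is allowed.

\begin{introprop}\label{prop: counterexample}
Let $m=2$. There is $c_1>0$ such that for each sufficiently small $L>0$ there are potentials $V=V^{(n,L)}$, satisfying the hypotheses of Theorem \ref{thm: tail} with $\kappa=1$, that have the following property. For $f(x)=L\tr_n(x_2)$ and any sequence of couplings of $X\sim\mu_{V+f}$ with $Y\sim\mu_V$,
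\[
\lim_{n\to\infty}\PP\big(\norm{X-Y}_\infty\geq c_1L^{2/3}\big)=1.
\]
\end{introprop}

Our coupling drives two Langevin diffusions with the same Brownian motion, as in \cite{KMP} and the closing remark of \cite{DJ}. The new point is that, with high probability, this coupling shrinks a given small difference in operator norm over a long but fixed time. To see this, we discretize the linearized dynamics and replace the noise by free semicircular variables. The solution at time $t$ is then a polynomial in the noise whose $L^2$ norm is of order $e^{-\kappa t}$. An interpolation inequality (Lemma \ref{lem: interpolation}) bounds its operator norm by three terms: its $L^2$ norm, its sensitivity to the initial data, and an \emph{arbitrarily small} multiple of its sensitivity to the noise. Both sensitivities are measured in $L^2$, where convexity applies. A Gr\"onwall argument then gives operator-norm decay of order $(1+t)^3e^{-\kappa t}$.

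The ingredients of the interpolation inequality are classical. They are the Haagerup-type inequality for semicircular systems and the resulting ultracontractivity \cite{Bozejko,Biane,BS}, the free Khintchine inequality \cite{HP,BS}, and the Gaussian rotation argument of Maurey and Pisier \cite{Pisier}. We return to matrices through the quantitative form, due to Collins, Guionnet, and Parraud \cite{CGP}, of the strong convergence theorem of Haagerup and Thorbj{\o}rnsen \cite{HT}. Strong convergence was already combined with Langevin dynamics in \cite{GS}; see \cite{MatrixSDE} for a recent treatment on finite time intervals. Ultracontractivity for free Gibbs laws with a positive lower bound on the Hessian was recently studied in \cite{Ricci}; we use only the semicircular case.

\section{Preliminaries}

Gradients and Hessians are taken for the inner product $\ip{x,y}_2=\sum_j\tr_n(x_jy_j)$. On $\Msa$ we have
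\begin{equation}\label{eq: norms}
\norm{x}_1\leq\sqrt m\,\norm{x}_2,\qquad\norm{x}_2\leq\sqrt m\,\norm{x}_\infty,\qquad\norm{x}_\infty\leq\sqrt n\,\norm{x}_2 .
\end{equation}
The norms $\norm{\cdot}_1$ and $\norm{\cdot}_\infty$ are dual, so a differentiable $f$ that is $L$-Lipschitz for $\norm{\cdot}_1$ satisfies $\norm{\nabla f}_\infty\leq L$. A GUE tuple $Z$ is a standard Gaussian vector for $\ip{\cdot,\cdot}_2$ divided by $n$. For a tuple of fixed length, it is well known that $\E\norm{Z}_\infty\to2$ and $\PP(\norm{Z}_\infty>3)\leq Ce^{-cn}$.

We need two facts about strongly log-concave measures.

\begin{lemma}\label{lem: logconcave}
Let $U$ be a function on a Euclidean space, with values in $\R\cup\{+\infty\}$, such that $U-\frac{\lambda}{2}|\cdot|^2$ is convex for some $\lambda>0$. Let $Y$ have density proportional to $e^{-U}$, and let $\varphi$ be $K$-Lipschitz.
\begin{enumerate}[(1)]
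\item For $t>0$, we have $\PP(\varphi(Y)\geq\E\varphi(Y)+t)\leq e^{-\lambda t^2/(2K^2)}$.
\item The variable $Y$ can be coupled with a variable $X$ of density proportional to $e^{-U-\varphi}$ so that $|X-Y|\leq K/\lambda$ almost surely.
\end{enumerate}
\end{lemma}

Part (1) follows from the Bakry--\'Emery criterion and Herbst's argument \cite[Chapter 5]{BGL}, and part (2) is \cite[Proposition 1.1]{KMP}. Taking $U=n^2V$ and $\varphi=n^2f$, and using \eqref{eq: norms}, gives a coupling of $X\sim\mu_{V+f}$ and $Y\sim\mu_V$ with
\begin{equation}\label{eq: KMP}
\norm{X-Y}_2\leq\sqrt m\,L/\kappa\quad\text{almost surely}.
\end{equation}

We turn to free probability; see \cite{VDN} for background. Let $(\cM,\tau)$ be the tracial von Neumann algebra generated by $(\Mn,\tr_n)$ and a countably infinite semicircular family free from $\Mn$. We call the members of this family the \emph{semicircular generators}. A semicircular family always consists of freely independent variables of mean $0$ and variance $1$. The norms $\norm{\cdot}_2$ and $\norm{\cdot}_\infty$ of tuples in $\cM$ are defined as for matrices, and $E_{\cA}$ is the trace-preserving conditional expectation onto a von Neumann subalgebra $\cA$. It contracts both norms.

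A \emph{copy} of a self-adjoint tuple is a self-adjoint tuple in $\cM$ with the same joint moments. Since $\tau$ is faithful, a polynomial has the same operator norm and the same $L^2$ norm at all copies. We use the following standard facts.
\begin{enumerate}[(F1)]
\item If $(s,s')$ is a semicircular family free from $\cA$, with $s$ and $s'$ of equal length, then so is $(s_\phi,\dot s_\phi)$, where
\[
s_\phi=(\cos\phi)s+(\sin\phi)s',\qquad\dot s_\phi=-(\sin\phi)s+(\cos\phi)s'.
\]
\item If a unitary $u$ is free from $\cA$ and $\tau(u)=0$, then $u\cA u^*$ is free from $\cA$. This is immediate from the definition of freeness, since $u$ and $u^*$ are centered.
\item If $b$ is a tuple free from $\cA$, $y$ is a tuple in $\cA$, and $F$ is a polynomial, then $E_{\cA}F(b,y)=\overline F(y)$ for a polynomial $\overline F$ depending only on $F$ and on the moments of $b$ and of $y$. Indeed, repeated centering writes $F(b,y)$ as $\overline F(y)$ plus a sum of words $p_0(y)q_1(b)p_1(y)\cdots q_r(b)p_r(y)$ in which $r\geq1$ and all factors except the outer two are centered. Such words are orthogonal to $\cA$.
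\end{enumerate}

The next lemma is the ultracontractivity of the free Ornstein--Uhlenbeck semigroup. Its constant does not depend on the number of variables.

\begin{lemma}[See {\cite{Bozejko,Biane}}]\label{lem: ultra}
In the notation of \emph{(F1)}, every polynomial $P$ and every $\theta\in(0,\pi/2]$ satisfy
\[
\norm{E_{W^*(s)}P(s_\theta)}\leq\sqrt2\,(\sin\theta)^{-3}\norm{P(s)}_2.
\]
\end{lemma}

\begin{proof}
Let $P(s)=\sum_rP_r$ be the orthogonal decomposition into Wigner chaoses. Then $E_{W^*(s)}P(s_\theta)=\sum_r(\cos\theta)^rP_r$, and $\norm{P_r}\leq(r+1)\norm{P_r}_2$ by the Haagerup-type inequality \cite[Theorem 5.3.4]{BS}. Apply Cauchy--Schwarz together with
\[
\sum_{r\geq0}(r+1)^2(\cos\theta)^{2r}=\frac{1+\cos^2\theta}{\sin^6\theta}.\qedhere
\]
\end{proof}

We also need the free Khintchine inequality, in a form whose hypothesis is a bound on $L^2$. We include the usual Fock space proof (compare \cite{HP,BS}).

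\begin{lemma}\label{lem: Khintchine}
Let $\sigma=(\sigma_1,\dots,\sigma_N)$ be a semicircular family in $\cM$ free from $\cA$. Let
\[
\Lambda(g)=\sum_{i=1}^N\sum_ra_{ir}g_ib_{ir}
\]
be a finite sum with $a_{ir},b_{ir}\in\cA$. Suppose that $\Lambda(g)$ is self-adjoint and $\norm{\Lambda(g)}_2\leq K\norm{g}_2$ for all $g\in\cM_{\sa}^N$. Then $\norm{\Lambda(\sigma)}\leq2K$.
\end{lemma}

\begin{proof}
Splitting into real and imaginary parts shows that $\Lambda:L^2(\cM)^N\to L^2(\cM)$ has norm at most $K$. So does its adjoint, given by $\Lambda^*(y)=(\sum_ra_{ir}^*yb_{ir}^*)_i$.

Let $\cA$ act on the leftmost factor of $\bigoplus_{k\geq0}(L^2(\cA)\otimes\C^N)^{\otimes k}\otimes L^2(\cA)$, and put $\ell_i\eta=1\otimes e_i\otimes\eta$. Then $\ell_i^*a\ell_j=\delta_{ij}\tau(a)$ for $a\in\cA$. In the vector state given by $1\in L^2(\cA)$, the operators $\ell_i+\ell_i^*$ form a semicircular family free from $\cA$ \cite{Shlyakhtenko}. Hence $\norm{\Lambda(\sigma)}\leq\norm{T_+}+\norm{T_-}$, where
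\[
T_+=\sum_{i,r}a_{ir}\ell_ib_{ir},\qquad T_-=\sum_{i,r}a_{ir}\ell_i^*b_{ir}.
\]
We have $T_+^*T_+=Q$, where $Q=\sum_{i,r,r'}\tau(a_{ir}^*a_{ir'})b_{ir}^*b_{ir'}\in\cA$. For $z\in\cA$, the identity $\tau(a\sigma_1b\sigma_1)=\tau(a)\tau(b)$, valid for $a,b\in\cA$, gives
\[
\tau(zQz^*)=\norm{\Lambda^*(\sigma_1z)}_2^2\leq K^2\norm{\sigma_1z}_2^2=K^2\tau(zz^*).
\]
Thus $\norm{Q}\leq K^2$ and $\norm{T_+}\leq K$. The same argument for the map $g\mapsto\Lambda(g^*)^*=\sum b_{ir}^*g_ia_{ir}^*$ gives $\norm{T_-^*}\leq K$.
\end{proof}

Finally, we record how to pass from $\cM$ back to random matrices, uniformly in the deterministic arguments.

\begin{lemma}\label{lem: transfer}
Let $P$ be a self-adjoint polynomial in $d+N$ variables, and let $R,\varepsilon>0$. There are $C,c>0$ such that for all $n$ and all $b\in(\Mn)_{\sa}^d$ with $\norm{b}_\infty\leq R$,
\[
\PP\big(\norm{P(b,Z)}>\norm{P(b,s)}+\varepsilon\big)\leq Ce^{-cn}.
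\]
Here $Z$ is a GUE $N$-tuple and $s$ consists of $N$ semicircular generators of $\cM$.
\end{lemma}

\begin{proof}
By \cite[Theorem 1.1]{CGP}, for every $\psi\in C^6(\R)$,
\[
\big|\E\tr_n\psi(P(b,Z))-\tau(\psi(P(b,s)))\big|\leq C_{P,R}\,n^{-2}\norm{\psi}_{C^6}.
\]
Put $r=\norm{P(b,s)}$ and $\psi(t)=\chi(t-r)+\chi(-t-r)$, where $\chi:\R\to[0,1]$ is a fixed smooth function equal to $0$ on $(-\infty,0]$ and to $1$ on $[\varepsilon/2,\infty)$. Then $\psi(P(b,s))=0$, so
\[
\PP(\norm{P(b,Z)}>r+\varepsilon/2)\leq n\,\E\tr_n\psi(P(b,Z))\leq C_{P,R,\varepsilon}/n.
\]
Consequently, for $n$ larger than some $n_0$ independent of $b$, the set
\[
\mathcal G=\{z:\norm{z}_\infty\leq3,\ \norm{P(b,z)}\leq r+\varepsilon/2\}
\]
has GUE measure at least $1/2$. Let $\eta\in(0,1]$. By Gaussian isoperimetry, with probability at least $1-e^{-n\eta^2/2}$ there is $z\in\mathcal G$ with $\norm{Z-z}_2\leq\eta/\sqrt n$, and hence $\norm{Z-z}_\infty\leq\eta$. If $\eta$ is small enough in terms of $P$, $R$, and $\varepsilon$, this implies $\norm{P(b,Z)-P(b,z)}\leq\varepsilon/2$. Enlarging $C$ covers $n\leq n_0$.
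\end{proof}

\section{Proof of the tail bound via conditioning}

The idea is to condition on everything except the off-diagonal part of one row and column. The remaining variables have rank at most two, so Euclidean estimates for them lose no power of $n$.

\begin{proof}[Proof of Theorem \ref{thm: tail}]
By unitary invariance, $\E Y_j=a_j1$ for some $a_j\in\R$. Lemma \ref{lem: logconcave}(1) for the function $\tr_n(x_j)$, combined with the coupling \eqref{eq: KMP}, gives
\begin{equation}\label{eq: trace bound}
\PP\left(|\tr_nX_j-a_j|>\frac{\sqrt m\,L}{\kappa}+\frac{\delta}{\sqrt\kappa}\right)\leq2e^{-n^2\delta^2/2}.
\end{equation}
This settles the case $n=1$, so assume $n\geq2$.

Fix orthonormal vectors $v,w\in\C^n$. Decompose each tuple orthogonally as $x=x^++x^-$, where $x^+$ is fixed and $x^-$ changes sign under conjugation by the reflection $1-2vv^*$. Then $x_j^-=r_jv^*+vr_j^*$ for a vector $r=(r_1,\dots,r_m)\in(v^\perp)^m$, and $\ip{w,x_jv}=\ip{w,r_j}$. Writing $|r|$ for the usual Euclidean norm, we have
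\[
\norm{x^-}_2^2=\frac2n|r|^2,\qquad\norm{x^-}_1=\frac2n\sum_j|r_j|\leq\frac{2\sqrt m}{n}|r|.
\]
Thus, for fixed $x^+$, the function $r\mapsto n^2V(x)$ is even and remains convex after subtracting $n\kappa|r|^2$, while $r\mapsto n^2f(x)$ is $2n\sqrt m\,L$-Lipschitz.

By Lemma \ref{lem: logconcave}(2), the conditional law of $r$ given $x^+$ under $\mu_{V+f}$ can be coupled within distance $\sqrt m\,L/\kappa$ to the corresponding conditional law under $\mu_V$. The latter has mean zero because it is even. Apply Lemma \ref{lem: logconcave}(1) to it with $\lambda=2n\kappa$, and average over $x^+$, to get
\begin{equation}\label{eq: entry bound}
\PP\left(\re\ip{w,X_jv}>\frac{\sqrt m\,L}{\kappa}+\frac{3+\delta}{\sqrt\kappa}\right)\leq e^{-n(3+\delta)^2}.
\end{equation}

For a self-adjoint matrix $y$, let $\omega(y)=(\lambda_{\max}(y)-\lambda_{\min}(y))/2$. This is the maximum of $\re\ip{w,yv}$ over orthonormal pairs $(v,w)$. Indeed, subtracting a scalar from $y$ changes neither quantity, so we may assume $\norm{y}=\omega(y)$; the maximum is then attained at the normalized sum and difference of two extreme eigenvectors.

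Choose a $1/4$-net $\mathcal N$ inside the set of orthonormal pairs, for the norm $\max(|v|,|w|)$. The volume bound allows $|\mathcal N|\leq9^{4n}\leq e^{9n}$. The same reduction to $\norm{y}=\omega(y)$ shows that
\[
\omega(y)\leq\max_{(v,w)\in\mathcal N}\re\ip{w,yv}+\frac12\omega(y).
\]
A union bound in \eqref{eq: entry bound} now yields
\[
\PP\left(\omega(X_j)>\frac{2\sqrt m\,L}{\kappa}+\frac{6+2\delta}{\sqrt\kappa}\right)\leq e^{-n\delta^2}.
\]
Since $\norm{X_j-a_j1}\leq2\omega(X_j)+|\tr_nX_j-a_j|$, the theorem follows from this estimate, \eqref{eq: trace bound}, and a union bound over $j$.
\end{proof}

\section{Operator-norm decay via free ultracontractivity}

We begin with the interpolation inequality, which does not involve a potential. For a polynomial map $F$, write $dF(y)[\dot y]=\frac{d}{dt}\big|_{t=0}F(y+t\dot y)$.

\begin{lemma}\label{lem: interpolation}
Let $b\in(\Mn)_{\sa}^d$, let $s$ consist of $N$ semicircular generators, and let $F$ be a tuple of self-adjoint polynomials in $d+N$ variables. Suppose that at every copy $(\tilde b,\tilde s)$ of $(b,s)$,
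\[
\norm{dF(\tilde b,\tilde s)[\dot b,\dot s]}_2\leq K_0\norm{\dot b}_2+K_1\norm{\dot s}_2\qquad\text{for all }\dot b\in\cM_{\sa}^d,\ \dot s\in\cM_{\sa}^N.
\]
Then for every $\theta\in(0,\pi/2]$,
\[
\norm{F(b,s)}_\infty\leq18\sqrt d\,\norm{b}_\infty K_0+2\theta K_1+\sqrt2\,(\sin\theta)^{-3}\norm{F(b,s)}_2 .
\]
\end{lemma}

\begin{proof}
We may assume that $F$ is a single polynomial. Let $\overline F$ be given by (F3), so that $\overline F(s)=E_{W^*(s)}F(b,s)$. Choose an $N$-tuple $s'$ and two elements $\sigma,\sigma'$ among the remaining semicircular generators.

\emph{Step 1: the norm of $\overline F(s)$.} Define $s_\phi$ and $\dot s_\phi$ as in (F1). Then $(b,s_\phi)$ is a copy of $(b,s)$, and $\dot s_\phi$ is a semicircular family free from $W^*(\Mn,s_\phi)$. By Lemma \ref{lem: Khintchine},
\[
\norm*{\frac{d}{d\phi}F(b,s_\phi)}=\norm{dF(b,s_\phi)[0,\dot s_\phi]}\leq2K_1.
\]
Hence $\norm{F(b,s_\theta)-F(b,s)}\leq2\theta K_1$. Applying $E_{W^*(s,s')}$ and (F3) gives $\norm{\overline F(s_\theta)-\overline F(s)}\leq2\theta K_1$. Now apply $E_{W^*(s)}$ and Lemma \ref{lem: ultra}. Since $\norm{\overline F(s)}_2\leq\norm{F(b,s)}_2$, we get
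\begin{equation}\label{eq: step one}
\norm{\overline F(s)}\leq2\theta K_1+\sqrt2\,(\sin\theta)^{-3}\norm{F(b,s)}_2.
\end{equation}

\emph{Step 2: the dependence on $b$.} We conjugate $b$ by a function of a semicircular variable, so that the same rotation argument applies. Put $\zeta=i/\sqrt2$ and consider the Cayley transform
\[
u(\sigma)=(\sigma-\zeta)(\sigma+\zeta)^{-1}=1-2\zeta(\sigma+\zeta)^{-1}.
\]
The formula for the Stieltjes transform of the semicircle law gives $\tau((\sigma+\zeta)^{-1})=-\zeta$. Thus $u(\sigma)$ is a unitary with trace $1+2\zeta^2=0$. Its differential is
\[
k\mapsto2\zeta(\sigma+\zeta)^{-1}k(\sigma+\zeta)^{-1},
\]
which has norm at most $2\sqrt2$ on $L^2(\cM)$. The same holds for $u(\sigma)^*$, with $-\zeta$ in place of $\zeta$.

Define $\sigma_\phi$ and $\dot\sigma_\phi$ as in (F1), and let $b_\phi=u(\sigma_\phi)\,b\,u(\sigma_\phi)^*$. By (F2), $(b_\phi,s)$ is a copy of $(b,s)$. By the chain rule, $\frac{d}{d\phi}F(b_\phi,s)=\Lambda_\phi(\dot\sigma_\phi)$, where $\Lambda_\phi$ has the form required in Lemma \ref{lem: Khintchine}, with coefficients in $W^*(\Mn,s,\sigma_\phi)$ and with
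\[
\norm{\Lambda_\phi(k)}_2\leq4\sqrt2\,\sqrt d\,\norm{b}_\infty K_0\norm{k}_2\qquad(k\in\cM_{\sa}).
\]
The variable $\dot\sigma_\phi$ is free from that algebra. Integrating the bound of Lemma \ref{lem: Khintchine} over $[0,\pi/2]$, and using $4\sqrt2\,\pi<18$, we obtain
\[
\norm{F(b_0,s)-F(b_{\pi/2},s)}\leq18\sqrt d\,\norm{b}_\infty K_0.
\]
Let $\cA=W^*(\Mn,s,\sigma)$. Then $F(b_0,s)\in\cA$. On the other hand, $b_{\pi/2}$ is free from $\cA$ by (F2), so $E_{\cA}F(b_{\pi/2},s)=\overline F(s)$ by (F3). Therefore
\[
\norm{F(b,s)}=\norm{F(b_0,s)}\leq18\sqrt d\,\norm{b}_\infty K_0+\norm{\overline F(s)},
\]
and \eqref{eq: step one} completes the proof.
\end{proof}

Now fix $W$ as in Theorem \ref{thm: main}. The unique minimizer of $V$ is invariant under unitary conjugation. It is therefore a tuple of scalars, namely the minimizer of $W$ on $\R^m$, which does not depend on $n$. After a translation, we assume that this minimizer is $0$.

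The gradient $\nabla V$ is the cyclic gradient of $W$. It is a tuple of self-adjoint polynomials with $\nabla V(0)=0$, and so it can be evaluated on $\cM_{\sa}^m$. Let $H(x)g=d(\nabla V)(x)[g]$ be the Hessian. Applying H\"older's inequality to each monomial, we find for each $\rho>0$ a constant $M_\rho\geq\kappa$, depending only on $W$ and $\rho$, such that
\begin{equation}\label{eq: M}
\norm{H(x)g}_p\leq M_\rho\norm{g}_p,\qquad\norm{dH(x)[k]\,g}_p\leq M_\rho\norm{k}_p\norm{g}_\infty
\end{equation}
for $p\in\{2,\infty\}$ and all $x,g,k\in\cM_{\sa}^m$ with $\norm{x}_\infty\leq\rho$.

The operator $H(x)$ is symmetric on $L^2$, being the Hessian of $\tau(W)$. The inequality $\ip{g,H(x)g}_2\geq\kappa\norm{g}_2^2$ involves finitely many joint moments of $(x,g)$, and it holds for matrices of every size. By Voiculescu's asymptotic freeness theorem \cite{Voiculescu}, it holds when $x$ and $g$ are polynomials in $\Mn$ and the semicircular generators. By Kaplansky's density theorem, it holds for all $x,g\in\cM_{\sa}^m$. It follows that
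\begin{equation}\label{eq: L2 contraction}
\norm{(1-hH(x))g}_2\leq(1-\kappa h)\norm{g}_2\qquad\text{if }\norm{x}_\infty\leq\rho\text{ and }0<h\leq1/M_\rho.
\end{equation}

Let $s_0,s_1,\dots$ be disjoint $m$-tuples of semicircular generators. For $x,g\in\Msa$ and a step size $h>0$, define the free Euler scheme and its linearization by
\begin{equation}\label{eq: Euler}
\begin{aligned}
\xi_0&=x,&\qquad\xi_{k+1}&=\xi_k-h\nabla V(\xi_k)+\sqrt{2h}\,s_k,\\
G_0&=g,&G_{k+1}&=(1-hH(\xi_k))G_k.
\end{aligned}
\end{equation}
Both $\xi_k$ and $G_k$ are tuples of self-adjoint polynomials in $x,g,s_0,\dots,s_{k-1}$. These polynomials depend only on $W$, $h$, and $k$.

\begin{proposition}\label{prop: free decay}
For each $R\geq1$ there are $\rho\geq R$, $h_0>0$, and $C_R>0$, depending only on $W$ and $R$, with the following property. If $\norm{x}_\infty\leq R$, $\norm{g}_\infty\leq1$, and $h\leq h_0$, then for all $k\geq0$,
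\[
\norm{\xi_k}_\infty\leq\rho,\qquad\norm{G_k}_\infty\leq C_R(1+kh)^3e^{-\kappa kh}.
\]
\end{proposition}

\begin{proof}
Set
\[
\rho=18\sqrt m\,R+\pi\sqrt{2/\kappa}+\sqrt2\,(mR^2+2m/\kappa)^{1/2},\qquad M=M_\rho,\qquad h_0=\frac1{2M},
\]
and let $q=1-\kappa h\in[1/2,1)$.

\emph{Step 1: the bound on $\xi_k$.} We use induction, the case $k=0$ being clear. Suppose that $\norm{\xi_j}_\infty\leq\rho$ for all $j<k$. The same bound then holds at every copy of the arguments. At such a copy, denote by a dot the derivative in a self-adjoint direction $(\dot x,\dot s_0,\dots,\dot s_{k-1})$. We have
\[
\dot\xi_{j+1}=(1-hH(\xi_j))\dot\xi_j+\sqrt{2h}\,\dot s_j.
\]
By \eqref{eq: L2 contraction}, Cauchy--Schwarz, and $1-q^2\geq\kappa h$,
\begin{equation}\label{eq: xi derivative}
\norm{\dot\xi_k}_2\leq q^k\norm{\dot x}_2+\sqrt{2h}\sum_{j<k}q^{k-1-j}\norm{\dot s_j}_2\leq q^k\norm{\dot x}_2+\sqrt{2/\kappa}\,\norm{\dot s}_2.
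\end{equation}
Next, for $j<k$, the tuple $\xi_j-h\nabla V(\xi_j)=\int_0^1(1-hH(t\xi_j))\xi_j\,dt$ has $L^2$ norm at most $q\norm{\xi_j}_2$, and it is orthogonal to $s_j$ by freeness. Hence $\norm{\xi_{j+1}}_2^2\leq q^2\norm{\xi_j}_2^2+2hm$, which gives
\[
\norm{\xi_k}_2^2\leq mR^2+2m/\kappa.
\]
Lemma \ref{lem: interpolation}, with $b=x$, $K_0=1$, $K_1=\sqrt{2/\kappa}$, and $\theta=\pi/2$, now gives $\norm{\xi_k}_\infty\leq\rho$. This closes the induction and proves \eqref{eq: xi derivative} for all $k$.

\emph{Step 2: the bound on $G_k$.} By \eqref{eq: L2 contraction}, $\norm{G_k}_2\leq\sqrt m\,q^k$. Put $y_k=q^{-k}\norm{G_k}_\infty$, a number that is the same at all copies. Differentiating at any copy, now in a direction $(\dot x,\dot g,\dot s)$, gives
\[
\dot G_{j+1}=(1-hH(\xi_j))\dot G_j-h\,dH(\xi_j)[\dot\xi_j]\,G_j.
\]
From \eqref{eq: M}, \eqref{eq: L2 contraction}, \eqref{eq: xi derivative}, and $q^{-1}\leq2$, we get
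\begin{align*}
\norm{\dot G_k}_2&\leq q^k\norm{\dot g}_2+hM\sum_{j<k}q^{k-1-j}\norm{G_j}_\infty\norm{\dot\xi_j}_2\\
&\leq q^k\norm{\dot g}_2+2hMq^k\sum_{j<k}y_j\Big(q^j\norm{\dot x}_2+\sqrt{2/\kappa}\,\norm{\dot s}_2\Big).
\end{align*}
So Lemma \ref{lem: interpolation} applies to $G_k$ with $b=(x,g)$ and
\[
K_0=q^k\Big(1+2hM\sum_{j<k}q^jy_j\Big),\qquad K_1=2hM\sqrt{2/\kappa}\;q^k\sum_{j<k}y_j.
\]
Divide its conclusion by $q^k$. For a constant $B$ depending only on $W$ and $R$, and for all $k\geq0$ and $\theta\in(0,\pi/2]$, we find
\[
y_k\leq\frac{B}{\sin^3\theta}+Bh\sum_{j<k}(q^j+\theta)y_j.
\]
Since $h\sum_{j\geq0}q^j=1/\kappa$, the discrete Gr\"onwall inequality yields
\[
y_k\leq\frac{B}{\sin^3\theta}\exp\Big(\frac B\kappa+B\theta kh\Big).
\]
For a given $k$, take $\theta=(1+kh)^{-1}$. The claim follows from $\sin\theta\geq\theta/2$ and $q^k\leq e^{-\kappa kh}$.
\end{proof}

\section{Proof of the main result via synchronous coupling}

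We keep the normalization $\nabla V(0)=0$. Let $(S_t)_{t\geq0}$ be the Brownian motion in $\Msa$ for which $S_1$ is a GUE tuple. We first convert Proposition \ref{prop: free decay} into a contraction estimate for matrices over one time interval. The drift $\alpha$ below may depend on the noise in any way.

\begin{proposition}\label{prop: block}
For each $R\geq1$ there are $T,\varepsilon,B,C,c>0$, depending only on $W$ and $R$, with the following property. Let $x,y\in\Msa$ satisfy $\norm{x}_\infty\leq R$ and $\norm{x-y}_\infty\leq\varepsilon$. There is an event of probability at least $1-Ce^{-cn}$, determined measurably by $x$, $y$, and $(S_t)_{t\leq T}$, on which the following holds. Whenever continuous paths $X,Y,\alpha$ on $[0,T]$ satisfy $\sup_t\norm{\alpha_t}_\infty\leq L\leq\varepsilon$ and
\[
X_t=x-\int_0^t(\nabla V(X_r)+\alpha_r)\,dr+\sqrt2\,S_t,\qquad Y_t=y-\int_0^t\nabla V(Y_r)\,dr+\sqrt2\,S_t,
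\]
we have
\[
\norm{X_T-Y_T}_\infty\leq\frac12\norm{x-y}_\infty+BL.
\]
\end{proposition}

\begin{proof}
Take $\rho,h_0,C_R$ from Proposition \ref{prop: free decay}, and put $M=M_{\rho+2}$. First choose $T$ so that $C_R(1+T)^3e^{-\kappa T}\leq1/8$. Then choose $\varepsilon>0$ and $h=T/N\leq h_0$, with $N$ an integer, so small that
\begin{equation}\label{eq: eta}
\eta:=e^{MT}\big(hM(\rho+1)+3\sqrt{2h}+(T+1)\varepsilon\big)<1,\qquad Te^{MT}(M\eta+M^2h)\leq\frac14.
\end{equation}
None of these choices depends on $n$, $x$, or $y$.

Let $g=(x-y)/\norm{x-y}_\infty$, or $g=0$ if $x=y$. Define $\hat\xi_k$ and $\hat G_k$ by \eqref{eq: Euler}, with the independent GUE tuples $h^{-1/2}(S_{(k+1)h}-S_{kh})$ in place of the $s_k$. Consider the event on which
\begin{equation}\label{eq: good event}
\max_{k\leq N}\norm{\hat\xi_k}_\infty\leq\rho+1,\qquad\norm{\hat G_N}_\infty\leq\frac14,\qquad\max_{k<N}\sup_{0\leq t\leq h}\norm{S_{kh+t}-S_{kh}}_\infty\leq3\sqrt h.
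\end{equation}
The first two conditions concern a fixed finite list of polynomials. By Proposition \ref{prop: free decay} and Lemma \ref{lem: transfer}, they fail with probability at most $Ce^{-cn}$. By L\'evy's maximal inequality, the third fails with probability at most $2N\PP(\norm{S_1}_\infty>3)\leq Ce^{-cn}$. The rest of the argument is deterministic and takes place on this event.

Write $k(t)=\lfloor t/h\rfloor$. The path
\[
x-\int_0^t\nabla V(\hat\xi_{k(r)})\,dr+\sqrt2\,S_t
\]
equals $\hat\xi_k$ at time $kh$. By \eqref{eq: good event}, it stays within operator-norm distance $hM(\rho+1)+3\sqrt{2h}$ of $\hat\xi_{k(t)}$. Let $\Delta(t)$ be the larger of $\norm{X_t-\hat\xi_{k(t)}}_\infty$ and $\norm{Y_t-\hat\xi_{k(t)}}_\infty$. As long as $X$ and $Y$ remain in the ball of radius $\rho+2$, \eqref{eq: M} gives
\[
\Delta(t)\leq hM(\rho+1)+3\sqrt{2h}+(T+1)\varepsilon+M\int_0^t\Delta(r)\,dr.
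\]
Thus $\Delta(t)\leq\eta<1$ by Gr\"onwall's inequality. In particular, neither path reaches the boundary of that ball, and $\Delta\leq\eta$ on all of $[0,T]$.

The difference $D=X-Y$ solves
\begin{equation}\label{eq: difference}
\frac{d}{dt}D_t=-\overline H_tD_t-\alpha_t,\qquad\overline H_t=\int_0^1H(Y_t+uD_t)\,du.
\end{equation}
Measure linear maps on $\Msa$ in the norm induced by $\norm{\cdot}_\infty$. By \eqref{eq: M}, we have $\norm{\overline H_t}\leq M$ and $\norm{\overline H_t-H(\hat\xi_{k(t)})}\leq M\eta$. Let $J_{r,t}$ be the propagator from time $r$ to time $t$ of the homogeneous equation. Then $\norm{J_{r,t}}\leq e^{M(t-r)}$, and its series expansion gives
\[
\norm{J_{kh,(k+1)h}-(1-hH(\hat\xi_k))}\leq Mh\eta+M^2h^2e^{Mh}.
\]
Also $\norm{1-hH(\hat\xi_k)}\leq e^{Mh}$. Telescoping the two products of $N$ factors and using \eqref{eq: eta}, we obtain
\[
\norm{J_{0,T}g-\hat G_N}_\infty\leq Te^{MT}(M\eta+M^2h)\leq\frac14.
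\]
Hence $\norm{J_{0,T}g}_\infty\leq1/2$. Since $D_T=J_{0,T}D_0-\int_0^TJ_{r,T}\alpha_r\,dr$, the proposition holds with $B=Te^{MT}$.
\end{proof}

We now prove the main theorem for smooth $f$. The smoothness assumption is removed afterward.

\begin{theorem}\label{thm: smooth}
The conclusions of Theorem \ref{thm: main} hold for $f$ of class $C^\infty$, with constants depending only on $W$.
\end{theorem}

\begin{proof}
Let $(X_0,Y_0)$ be the coupling \eqref{eq: KMP}, taken independent of $S$. Consider
\begin{align*}
dX_t&=-\big(\nabla V(X_t)+\nabla f(X_t)\big)\,dt+\sqrt2\,dS_t,\\
dY_t&=-\nabla V(Y_t)\,dt+\sqrt2\,dS_t,\\
dY'_t&=-\nabla V(Y'_t)\,dt+\sqrt2\,dS_t,\qquad Y'_0=X_0.
\end{align*}
The drifts are locally Lipschitz, $\nabla f$ is bounded, and $\ip{x,\nabla V(x)}_2\geq\kappa\norm{x}_2^2$. Hence these equations have unique global strong solutions, and the corresponding Gibbs measures are invariant. In particular, $X_t\sim\mu_{V+f}$ and $Y_t\sim\mu_V$ for every $t$.

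By convexity and \eqref{eq: norms},
\[
\frac12\frac{d}{dt}\norm{X_t-Y_t}_2^2\leq-\kappa\norm{X_t-Y_t}_2^2+\sqrt m\,L\norm{X_t-Y_t}_2.
\]
The difference $Y'-Y$ satisfies the same inequality without the last term. Therefore, almost surely,
\begin{equation}\label{eq: L2 dynamics}
\norm{X_t-Y_t}_2\leq\frac{\sqrt m\,L}{\kappa},\qquad\norm{Y'_t-Y_t}_\infty\leq\sqrt n\,e^{-\kappa t}\,\frac{\sqrt m\,L}{\kappa}.
\end{equation}

\emph{Part (1).} Integration by parts gives $\E\ip{Y_0,\nabla V(Y_0)}_2=m$, so $\E\norm{Y_0}_2^2\leq m/\kappa$. Since $\E Y_0$ is a tuple of scalars, $\norm{\E Y_0}_\infty\leq\sqrt{m/\kappa}$. Put
\[
R=1+\sqrt{m/\kappa}+5\sqrt m/\kappa+17/\sqrt\kappa.
\]
By Theorem \ref{thm: tail} with $\delta=1$,
\begin{equation}\label{eq: a priori}
\PP(\norm{X_t}_\infty>R)\leq3m\,e^{-n/2}\qquad\text{for each }t,\text{ if }L\leq1.
\end{equation}
Take $T,\varepsilon,B$ from Proposition \ref{prop: block} for this $R$, and set $L_0=\min(1,\varepsilon,\varepsilon/(2B))$.

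If $L\geq L_0$, we use the pair $(X_0,Y_0)$. Theorem \ref{thm: tail}, applied to both marginals, shows that with probability at least $1-6me^{-n/2}$,
\[
\norm{X_0-Y_0}_\infty\leq\frac{5\sqrt m\,L}{\kappa}+\frac{34}{\sqrt\kappa}\leq\Big(\frac{5\sqrt m}{\kappa}+\frac{34}{L_0\sqrt\kappa}\Big)L.
\]

Suppose instead that $L<L_0$. Let $\mathcal E_k$ be the event $\norm{X_{kT}-Y'_{kT}}_\infty\leq2BL$, so that $\PP(\mathcal E_0)=1$. Condition on the past up to time $kT$. If $\mathcal E_k$ holds and $\norm{X_{kT}}_\infty\leq R$, then Proposition \ref{prop: block} applies on $[kT,(k+1)T]$ with $\alpha_t=\nabla f(X_t)$. It shows that $\mathcal E_{k+1}$ holds with conditional probability at least $1-Ce^{-cn}$. Together with \eqref{eq: a priori}, this gives
\[
1-\PP(\mathcal E_k)\leq k\big(3me^{-n/2}+Ce^{-cn}\big).
\]
Take $k=\lceil(\log n)/(\kappa T)\rceil$ and use the pair $(X_{kT},Y_{kT})$. By \eqref{eq: L2 dynamics}, on $\mathcal E_k$ we have
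\[
\norm{X_{kT}-Y_{kT}}_\infty\leq(2B+\sqrt m/\kappa)L.
\]
The factor $k$ in the probability of failure is absorbed by changing $C$ and $c$.

In both cases the chosen pair $(X,Y)$ satisfies $\norm{X-Y}_2\leq\sqrt m\,L/\kappa$ almost surely. By \eqref{eq: norms},
\[
\E\norm{X-Y}_\infty\leq CL+Ce^{-cn}\sqrt{nm}\,L/\kappa.
\]
Enlarging $C$ completes part (1).

\emph{Part (2).} For these potentials,
\[
(H(z)D)_j=\sum_iA_{ji}D_i+4\beta_j\big(z_j^2D_j+z_jD_jz_j+D_jz_j^2\big).
\]
Let $v$ be a unit vector such that $\pm D_jv=\norm{D}_\infty v$ for some $j$ and some sign. Then
\[
\pm\ip{v,(z_j^2D_j+z_jD_jz_j+D_jz_j^2)v}=2\norm{D}_\infty|z_jv|^2\pm\ip{z_jv,D_jz_jv}\geq0.
\]
By the hypothesis on $A$, it follows that $\pm\ip{v,(H(z)D)_jv}\geq\kappa\norm{D}_\infty$ for every $z$.

Apply this to $D_t=X_t-Y'_t$, which is $C^1$ and satisfies \eqref{eq: difference} with $Y'$ in place of $Y$ and $\alpha_t=\nabla f(X_t)$. The right derivative of $\norm{D_t}_\infty$ is the maximum of $\pm\ip{v,\frac{d}{dt}D_{t,j}v}$ over the indices, signs, and vectors just described. It is therefore at most $-\kappa\norm{D_t}_\infty+L$. Since $D_0=0$, we get $\norm{X_t-Y'_t}_\infty\leq L/\kappa$ for all $t$. The laws of $(X_t,Y_t)$ have fixed marginals, so they have a weak limit point as $t\to\infty$. By \eqref{eq: L2 dynamics}, it is supported on $\{(x,y):\norm{x-y}_\infty\leq L/\kappa\}$.
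\end{proof}

\begin{proof}[Conclusion of the proof of Theorem \ref{thm: main}]
Convolving $f$ with smooth probability densities of shrinking support gives smooth functions $f_k$ that are $L$-Lipschitz for $\norm{\cdot}_1$ and converge uniformly to $f$. Then $\mu_{V+f_k}\to\mu_{V+f}$ in total variation. The couplings given by Theorem \ref{thm: smooth} are thus tight, and a subsequence converges weakly to a coupling of $\mu_{V+f}$ and $\mu_V$. Each assertion of the theorem is an upper bound on the probability of an open set or on the integral of a nonnegative continuous function. Such bounds pass to weak limits.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor: tail}]
The first assertion follows from Theorem \ref{thm: main} and the triangle inequality. For the second, we use Harg\'e's inequality \cite{Harge}: if $Y$ has a log-concave density with respect to the law of a centered Gaussian vector $Z'$, then $\E\varphi(Y-\E Y)\leq\E\varphi(Z')$ for every convex $\varphi$. Taking $Z'=\kappa^{-1/2}Z$ with $Z$ a GUE tuple gives
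\[
\E\norm{Y-\E Y}_\infty\leq2\kappa^{-1/2}+\delta/2
\]
for all $n$ large enough in terms of $\kappa$, $m$, and $\delta$. By Lemma \ref{lem: logconcave}(1) and \eqref{eq: norms}, $\norm{Y-\E Y}_\infty$ exceeds its mean by $\delta/2$ or more with probability at most $e^{-n\kappa\delta^2/8}$. Now apply Theorem \ref{thm: main}, and enlarge $C_\delta$ to cover small $n$.
\end{proof}

It remains to construct the example showing that convexity and invariance alone do not give a uniform linear bound. It uses the fact that pushing the edge of the GUE spectrum inward by $r$ has a cost of order only $r^3$.

\begin{proof}[Proof of Proposition \ref{prop: counterexample}]
Let $\lambda$ be the largest eigenvalue of a GUE matrix. By \cite[Theorem 4]{LR}, there is $C_0\geq1$ such that
\begin{equation}\label{eq: LR}
\PP(\lambda\leq2-r)\geq C_0^{-1}e^{-C_0n^2r^3}\qquad\text{for }0<r\leq1/C_0.
\end{equation}
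Put $c_0=(16C_0)^{-1/3}$ and $K=c_0L^{-1/3}$, and assume that $L$ is so small that $KL\leq1/C_0$. Let $V(x)=\frac12\norm{x}_2^2$ on the set
\[
\{x:\lambda_{\max}(x_1)\leq2+K\tr_n(x_2)\},
\]
and $V=+\infty$ elsewhere. This set is closed, convex, unitarily invariant, and contains a neighborhood of $0$.

The joint law of $(\lambda_{\max}(x_1),\tr_nx_2)$ under either $\mu_V$ or $\mu_{V+f}$ is that of an independent pair $(\lambda,t)$ conditioned on $\lambda\leq2+Kt$. For $\mu_V$ we have $t\sim N(0,n^{-2})$, and for $\mu_{V+f}$ we have $t\sim N(-L,n^{-2})$.

In the first case, letting $r\to0$ in \eqref{eq: LR} shows that the conditioning event has probability at least $1/(2C_0)$. Hence $\lambda_{\max}(Y_1)\to2$ in probability. In the second case, its probability is at least
\[
\tfrac12\PP(\lambda\leq2-KL)\geq(2C_0)^{-1}e^{-n^2L^2/16},
\]
whereas $\PP(t\geq-L/2)\leq e^{-n^2L^2/8}$. So with probability tending to one, $\tr_nX_2<-L/2$ and therefore $\lambda_{\max}(X_1)\leq2-c_0L^{2/3}/2$. The largest eigenvalue is $1$-Lipschitz in operator norm, so the proposition holds with $c_1=c_0/4$.
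\end{proof}

\begin{remark}\label{rem: sextic}
The pointwise argument used for Theorem \ref{thm: main}(2) already fails for $m=1$ and $W=x^2/2+x^6$. Take $n=2$, $D=\operatorname{diag}(1,-1)$, and $x=tp$, where $p$ is a rank-one projection with $p_{11}=\gamma$. Then $pDp=(2\gamma-1)p$, so
\[
(H(x)D)_{11}=1+6t^4(pD+Dp+3pDp)_{11}=1+6t^4\gamma(6\gamma-1).
\]
For $0<\gamma<1/6$ this tends to $-\infty$ as $t\to\infty$. Thus the linearized dynamics can increase the operator norm at an arbitrarily large instantaneous rate. This is why Proposition \ref{prop: block} works over a long time interval.
\end{remark}

\begin{remark}
The probability estimate in Theorem \ref{thm: main}(1) also applies to models with a cutoff. Suppose that $f$ is $L$-Lipschitz for $\norm{\cdot}_1$ only on the ball $\{\norm{x}_\infty\leq R\}$, where
\[
R\geq\norm{\E Y}_\infty+5\sqrt m\,L/\kappa+17/\sqrt\kappa.
\]
Extend $f$ from this ball to an $L$-Lipschitz function $\tilde f$ on $\Msa$. The probability measure proportional to $e^{-n^2(V+f)}$ on the ball is $\mu_{V+\tilde f}$ conditioned on the ball. By Theorem \ref{thm: tail}, the two measures are within $3me^{-n/2}$ in total variation. Hence the cutoff model can also be coupled to $\mu_V$ within distance $CL$, outside an event of probability at most $Ce^{-cn}$. For fixed large $R$, this covers $f=t\tr_n(p)$ for any self-adjoint polynomial $p$ and all sufficiently small $t$, with a distance of order $|t|$.
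\end{remark}

\begin{thebibliography}{99}

\bibitem{BGL}
D.~Bakry, I.~Gentil, and M.~Ledoux.
\emph{Analysis and Geometry of Markov Diffusion Operators}.
Springer, 2014.

\bibitem{Biane}
P.~Biane.
Free hypercontractivity.
\emph{Comm. Math. Phys.} 184 (1997), 457--474.

\bibitem{BS}
P.~Biane and R.~Speicher.
Stochastic calculus with respect to free Brownian motion and analysis on Wigner space.
\emph{Probab. Theory Related Fields} 112 (1998), 373--409.

\bibitem{Bozejko}
M.~Bo\.{z}ejko.
A $q$-deformed probability, Nelson's inequality and central limit theorems.
In \emph{Nonlinear Fields: Classical, Random, Semiclassical}, World Scientific, 1991, 312--335.

\bibitem{CGP}
B.~Collins, A.~Guionnet, and F.~Parraud.
On the operator norm of non-commutative polynomials in deterministic matrices and iid GUE matrices.
\emph{Camb. J. Math.} 10 (2022), 195--260. arXiv:1912.04588.

\bibitem{DGS}
Y.~Dabrowski, A.~Guionnet, and D.~Shlyakhtenko.
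Free transport for convex potentials.
\emph{New Zealand J. Math.} 52 (2021), 259--359.

\bibitem{DJ}
C.-P.~Diez and D.~Jekel.
A tail bound for multi-matrix models with Lipschitz interaction.
arXiv:2610.05660, 2026.

\bibitem{GMS2006}
A.~Guionnet and \'E.~Maurel-Segala.
Combinatorial aspects of matrix models.
\emph{ALEA Lat. Am. J. Probab. Math. Stat.} 1 (2006), 241--279.

\bibitem{GMS2022}
A.~Guionnet and \'E.~Maurel-Segala.
Matrix models at low temperature.
arXiv:2210.05239.

\bibitem{GS}
A.~Guionnet and D.~Shlyakhtenko.
Free diffusions and matrix models with strictly convex interaction.
\emph{Geom. Funct. Anal.} 18 (2009), 1875--1916.

\bibitem{HP}
U.~Haagerup and G.~Pisier.
Bounded linear operators between $C^*$-algebras.
\emph{Duke Math. J.} 71 (1993), 889--925.

\bibitem{HT}
U.~Haagerup and S.~Thorbj{\o}rnsen.
A new application of random matrices: $\mathrm{Ext}(C^*_{\mathrm{red}}(F_2))$ is not a group.
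\emph{Ann. of Math.} 162 (2005), 711--775.

\bibitem{Harge}
G.~Harg\'e.
A convex/log-concave correlation inequality for Gaussian measure and an application to abstract Wiener spaces.
\emph{Probab. Theory Related Fields} 130 (2004), 415--440.

\bibitem{JLS}
D.~Jekel, W.~Li, and D.~Shlyakhtenko.
Tracial smooth functions of non-commuting variables and the free Wasserstein manifold.
\emph{Dissertationes Math.} 580 (2022), 1--150.

\bibitem{JNP}
D.~Jekel, E.~A.~Nikitopoulos, and F.~Parraud.
Asymptotic expansion for transport maps between laws of multimatrix models.
arXiv:2604.03213, 2026.

\bibitem{KMP}
K.~A.~Khudiakova, J.~Maas, and F.~Pedrotti.
$L^\infty$-optimal transport of anisotropic log-concave measures and exponential convergence in Fisher's infinitesimal model.
\emph{Ann. Appl. Probab.} 35 (2025). arXiv:2402.04151.

\bibitem{LR}
M.~Ledoux and B.~Rider.
Small deviations for beta ensembles.
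\emph{Electron. J. Probab.} 15 (2010), 1319--1343.

\bibitem{Pisier}
G.~Pisier.
Probabilistic methods in the geometry of Banach spaces.
In \emph{Probability and Analysis}, Lecture Notes in Math. 1206, Springer, 1986, 167--241.

\bibitem{Shlyakhtenko}
D.~Shlyakhtenko.
$A$-valued semicircular systems.
\emph{J. Funct. Anal.} 166 (1999), 1--47.

\bibitem{Voiculescu}
D.~Voiculescu.
Limit laws for random matrices and free products.
\emph{Invent. Math.} 104 (1991), 201--220.

\bibitem{VDN}
D.~Voiculescu, K.~Dykema, and A.~Nica.
\emph{Free Random Variables}.
CRM Monograph Series 1, American Mathematical Society, 1992.

\bibitem{Ricci}
\emph{Geometric Ricci condition for free difference quotients}.
Preprint, arXiv:2612.40824.

\bibitem{MatrixSDE}
\emph{Matrix approximation of free stochastic differential equations}.
Preprint, arXiv:2612.18397.

\end{thebibliography}

\end{document}
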